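# Coordinatewise Local Training for Federated Mean Estimation Has a Precision Threshold at (7/4) log log E Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Low precision federated learning relies on the server to recover what the clients lose to rounding. We determine how much can be recovered in Gaussian mean estimation. Each client keeps one $W$-bit register per coordinate, updates the registers separately for $E$ local steps, and may read the step index and the server's broadcast for free. If $W\ge\frac74\log\log E+O(1)$ and the number of rounds is at least polylogarithmic, the minimax error is, up to absolute constants, that of full precision training with only $\min\{E,(2^WE)^{2/3}\}$ local steps. The coefficient $7/4$ is exact: if $W-\frac74\log\log E\to-\infty$, the error exceeds this rate by an unbounded factor. The same proofs settle the critical case of the coin problem. Read-once branching programs detect a bias $\beta$ with optimal size $\Theta(\beta^{-3})$ at width $O(\log^{7/4}(1/\beta))$, and at no smaller order of width.

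## 1 Introduction

In federated learning (FL), clients take many local steps between communications, often on devices with little memory. Li, Li, Lin, Jin and Zhang [1] propose to keep all local training in low precision and to restore accuracy by high precision averaging on the server. They state an $O(1/T)$ rate for as long as the quantization gap stays below the size of a gradient step. This leaves open how far a better quantizer, optimizer or aggregation rule could go at a fixed bit width.

Averaging can only recover information that is still in the registers when they are uploaded. We therefore ask how much a $W$-bit register can retain from $E$ stochastic gradients. Work on the coin problem [11] suggests a cube-root law, under which the register is worth $(2^WE)^{2/3}$ samples. We show that this law holds up to a constant factor, and we find the precision at which it stops holding.

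The threshold comes from a balance between two losses. Our register uses a moving codebook with $J\approx\log E$ nested scales and about $m$ codewords per scale. Each scale perturbs the register's distribution by a relative amount $\lambda$. The perturbations add like a random walk, which allows $\lambda\approx J^{-1/2}$. Rounding wastes a fraction $J/(\lambda m^2)$ of the progress, which calls for $m\approx J^{3/4}$. The total is $Jm\approx J^{7/4}$ states. Our lower bound recovers this balance for arbitrary update rules.

The paper contributes the following:

- We construct a register with $S\ge C\log^{7/4}n$ states that retains the information of order $\min\{n,(Sn)^{2/3}\}$ out of $n$ nearly fair coin flips (Theorem 1).
- We prove that a martingale with $S$ values per step can come within a constant factor of the cube-root bound only if $S=\Omega(\log^{7/4}n)$ (Theorem 2).
- We deduce the minimax rate and its precision threshold for coordinatewise federated Gaussian mean estimation (Theorem 3), and the least width of a size-optimal program for the coin problem (Corollary 1).

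## 2 Related Work

**Low Precision Training.** The analyses [1–4] concern SGD with stochastic rounding. In particular, SWALP [3] shows that high precision averaging converges on quadratics. Our lower bound covers every coordinatewise update rule and every server.

**Estimation with Limited Memory.** See [6] for a survey. Wu, Wang and Deng [7] study a single streaming estimator of a Gaussian mean, whose final state must encode the answer. In FL the server combines many final states, so the relevant quantity is their Fisher information. We pass from Fisher information to risk as Barnes, Han and Özgür [5] do for communication constraints.

**The Coin Problem.** Constant width detects only polylogarithmically small biases [8, 9], and bias $n^{-1/2}$ needs polynomial width [10]. The closest work is by Braverman, Garg and Zamir [11]. For bias $n^{-\gamma}$, they show that width $O(\log n)$ suffices if $\gamma<1/3$ and polynomial width is needed if $\gamma>1/3$. The exponent $1/3$ is theirs. We claim no novelty for the cube-root bound itself, which we obtain by the second moment and spread argument of Paterson, Peres, Thorup, Winkler and Zwick [12]. To our knowledge, both directions of the $\log^{7/4}$ threshold are new.

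**Techniques.** We describe martingales by their potentials, following Chacon and Walsh [13]. The multiscale accounting was guided by Naor and Young's study of bumpy surfaces in the Heisenberg group [14], although we use none of their theorems.

## 3 Preliminary

### 3.1 Federated Learning

Training runs for $R$ rounds. In each round, $K$ clients receive a broadcast, take $E\ge2$ local steps on fresh samples, and upload their registers. The server finally outputs $\hat{\mathbf w}\in\mathbb R^d$. All clients have the objective

$$F(\mathbf w)=\tfrac12\mathbb E\|\mathbf w-\xi\|^2,\qquad \xi\sim\mathcal N(\theta,\sigma^2I_d),\qquad \theta\in[-\sigma,\sigma]^d. \tag{1}$$

A stochastic gradient is $\mathbf w-\xi$, and $F(\mathbf w)-F^*=\frac12\|\mathbf w-\theta\|^2$.

### 3.2 Machines and Quantization

An *$S$-state machine of length $n$* starts in a fixed state and updates $M_t=f_t(M_{t-1},X_t,\omega_t)$ for $t=1,\dots,n$. Each $M_t$ takes at most $S$ values, the $X_t$ are independent inputs, and the $\omega_t$ are independent random seeds. A deterministic machine on binary inputs is a read-once branching program of width $S$ and size $nS$.

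A *coin of bias $\beta$* is a $\pm1$ variable with mean $\beta$. We write $Q_\delta$ for unbiased stochastic rounding to the neighboring multiples of $\delta$. Its variance is at most $\delta^2/4$.

## 4 Method

### 4.1 Low Precision Local Training

Fix an integer $J\ge1$ and powers of two $m,A$ with $2^{10}J^{3/4}\le m\le A$. Set

$$a_j=2^jA,\qquad L=a_J,\qquad P=\lceil\sqrt J\rceil,\qquad \lambda=\frac1{112\sqrt J}.$$

Let $B$ be the quadratic B-spline. This is the $C^1$ function supported on $[0,3]$ whose second derivative is $1,-2,1$ on the three unit intervals. Its integrals over these intervals are $\frac16,\frac46,\frac16$. It satisfies $0\le B\le\frac34$, $\sum_{i\in\mathbb Z}B(x-i)=1$ and

$$4B(x/2)=B(x)+3B(x-1)+3B(x-2)+B(x-3). \tag{2}$$

**The schedule.** Form a forest with $P$ roots at level $J$ and leaves at level $0$. A node $v$ at level $j$ has a window and a bump,

$$I_v=[c_v,c_v+3a_j],\qquad b_v(x)=\lambda a_j^2B\big((x-c_v)/a_j\big).$$

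Roots have $c_v=0$. For $j\ge1$, the node has eight children, with left endpoints $c_v+\nu a_{j-1}$ for $\nu=0,1,1,1,2,2,2,3$. By (2), their bumps sum to $b_v$.

At each level, siblings are ordered either as listed or in reverse. Lemma 1 fixes these $J$ choices. Let $\Phi_v$ be the sum of the bumps of all leaves that precede the subtree of $v$. Call $v$ *bad* if $|\Phi_v''|>40\lambda\sqrt J$ on a subinterval of $I_v$.

**The register.** The algorithm moves an integer $u\in[0,3L]$. At each point of the execution, define

$$U(x)=(3L+1)\,\mathbb E_0(x-u)_+,$$

where $\mathbb E_0$ refers to fair input coins. This function does not depend on the data and is computed in advance. Its second difference is

$$\Delta U(x):=U(x+1)-2U(x)+U(x-1)=(3L+1)\,\mathbb P_0(u=x).$$

Let $U^\circ$ be this function for the uniform distribution on $\{0,\dots,3L\}$.

**Algorithm 1** Local Training with a Moving Codebook

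```
Draw u uniformly from {0, ..., 3L};  u ← Q_{L/m}(u)
for each root v, in order: Visit(v)
Return y = 2u/(3L) − 1

Visit(v), for v at level j:
    if v is neither bad nor a leaf:
        Visit its children in order
    else:
        h ← ⌈3 λ a_j²⌉
        for i = 1, ..., h:
            φ ← (U° + Φ_v + (i/h) b_v − U)₊
            x ← an internal fair coin if v is bad, else the next input coin
            with probability 2φ(u)/ΔU(u), or 0 if φ(u) = 0:  u ← u + x
    if j < J and u ∈ I_v:  u ← Q_{a_{j+1}/m}(u)
```

All operations between two input coins form a single random transition. While leaf $v$ is processed, the register stores the index of $u$ in a codebook. The codebook consists of the integers in $I_v$ and, for each $1\le j\le J$, the multiples of $a_j/m$ in the window of the level-$j$ ancestor of $v$.

### 4.2 High Precision Aggregation

The server runs a noisy search in each coordinate. Rescale so that $\sigma=1$. Let $D$ and $c$ be as in Theorem 1 with $(S,n)=(2^W,E)$. Let $T$ be the least integer with $2(2/3)^T\le1/(D\sqrt{KR})$.

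**Algorithm 2** Server Search in One Coordinate

```
Start with the interval [−1, 1]
for i = T, T−1, ..., 1:
    Let w be the midpoint and ℓ the length of the interval
    for ⌊R/(2T) + R/2^{i+1}⌋ rounds:
        Each client runs the machine of Theorem 1. Each input coin is
        sign(ξ − w) with probability c/max{1, Dℓ}, and fair otherwise
    if the outputs y of this stage have positive sum:
        keep the right two thirds of the interval
    else:
        keep the left two thirds
Return the midpoint
```

## 5 Theoretical Analysis

### 5.1 Assumptions and Notations

**Assumption 1.** *All samples are independent and distributed as in (1).*

**Assumption 2.** *A client keeps one register with $2^W$ values per coordinate. At each step, register $i$ is replaced by an arbitrary function of its value, coordinate $i$ of the current sample, the step index, all uploads from earlier rounds, and data-independent randomness. Only the final registers are uploaded.*

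On (1), Assumption 2 covers Algorithm 2 of [1] with fixed point quantization, any step sizes and any moving average. It also covers elementwise optimizers with momentum, with $W$ counting all bits kept per coordinate.

Let $\mathcal R$ be the infimum over such protocols of $\sup_\theta\mathbb E[F(\hat{\mathbf w})-F^*]$, and let

$$E_{\rm eff}=\min\{E,(2^WE)^{2/3}\}.$$

Logarithms written $\log$ are in base two. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

### 5.2 Information in One Register

**Theorem 1.** *There are constants $C$ and $c\le1$ with the following property. Let $n\ge2$, $S\ge C\log^{7/4}n$ and $D=\min\{\sqrt n,(Sn)^{1/3}\}$. Some $S$-state machine of length $n$ has an output $y\in[-1,1]$ that satisfies, on coins of bias $\beta$,*

$$\beta\,\mathbb E_\beta y\ge cD\beta^2\qquad\text{whenever }|\beta|\le c/D.$$

The converse is a statement about martingales.

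**Theorem 2.** *Let $0=Z_0,Z_1,\dots,Z_n$ be a martingale with $\mathbb EZ_n^2\le1$ in which each $Z_t$ takes at most $S$ values. Its variation $V=\sum_t\mathbb E|Z_t-Z_{t-1}|$ is at most $2(nS)^{1/3}$. Moreover, for every $\alpha>0$ there is $c_\alpha>0$ such that*

$$V\ge\alpha(nS)^{1/3}\quad\Longrightarrow\quad S\ge c_\alpha\log^{7/4}(nS).$$

### 5.3 Federated Learning and the Coin Problem

**Theorem 3.** *Under Assumptions 1 and 2, put $\mathcal R_0=d\sigma^2/(KRE_{\rm eff})$.*

*(a) For all parameters, $\mathcal R\ge\mathcal R_0/24$.*

*(b) If $2^W\ge C\log^{7/4}E$ and $R\ge C\log^2(KRE)$, then $\mathcal R\le C\mathcal R_0$.*

*(c) For every $\Gamma\ge1$ there is $c_\Gamma>0$ such that $\mathcal R\le\Gamma\mathcal R_0$ implies $2^W\ge c_\Gamma\log^{7/4}E$.*

In this model, the full precision rate $d\sigma^2/(KRE)$ thus requires $W\ge\frac12\log E-O(1)$, however many clients are averaged. Given enough rounds, each bit removed below that point changes the rate by the factor $2^{2/3}$, down to $\frac74\log\log E+O(1)$ bits and no further.

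A program *solves the coin problem* if it distinguishes bias $\beta$ from bias $-\beta$ with probability at least $2/3$ under each.

**Corollary 1.** *Let $\beta>0$ be sufficiently small. Every read-once branching program for the coin problem has size $\Omega(\beta^{-3})$. Size $O(\beta^{-3})$ is attained at every width $S$ with $C\log^{7/4}(1/\beta)\le S\le1/\beta$. Size at most $\Gamma\beta^{-3}$ forces $S\ge c_\Gamma\log^{7/4}(1/\beta)$.*

## 6 Conclusion

For coordinatewise training on Gaussian mean estimation, we have found how far low precision local training with high precision aggregation can be improved. Above $\frac74\log\log E+O(1)$ bits, and with polylogarithmically many rounds, a moving codebook attains the minimax rate. With asymptotically fewer states, no protocol attains that rate. The exact rate below the threshold remains open.

---

The appendix has four parts:

- Section A analyzes the moving codebook.
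- Section B proves the martingale lower bound.
- Section C derives the results on FL and the coin problem.
- Section D states the limitations.

## A Proofs of Theorem 1

**Notations.** A visited node is *terminal* if it is bad or a leaf. The *area* of a level-$j$ node is $\int b_v=\sum_{x\in\mathbb Z}b_v(x)=\lambda a_j^3$. The total area of the roots is $P\lambda L^3$, and $\frac1{112}\le P\lambda\le\frac1{56}$.

**Lemma 1.** *Every visited node satisfies $|\Phi_v''|\le\frac12$ and $|(\Phi_v+b_v)''|\le\frac12$ almost everywhere on $\mathbb R$. The sibling orders can be chosen so that the visited bad nodes have total area at most $P\lambda L^3/4$.*

*Proof.* For a root, both second derivatives are at most $2P\lambda\le4\lambda\sqrt J$ in absolute value. In particular, roots are not bad. Let $v$ be a child of a visited node $w$ that is not bad. Outside $I_w$, both functions equal $\Phi_w$, and induction applies. Inside $I_w$, they differ from $\Phi_w$ by at most eight bumps. This gives the bound $40\lambda\sqrt J+16\lambda\le\frac12$.

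Now choose the orders by independent uniform signs $s_0,\dots,s_{J-1}$. Fix a leaf $v_0$ with ancestors $v_1,\dots,v_J$, and a point $x\notin A\mathbb Z$. Reversing an order exchanges the earlier and the later siblings. Hence

$$\Phi_{v_j}''(x)-\Phi_{v_{j+1}}''(x)=\tfrac12\big(b_{v_{j+1}}''(x)-b_{v_j}''(x)\big)+s_j\zeta_j,$$

where $|\zeta_j|\le7\lambda$ and $\zeta_j$ does not depend on the signs. The first terms telescope, so

$$|\Phi_{v_j}''(x)|\le4\lambda\sqrt J+\Big|\sum_{i\ge j}s_i\zeta_i\Big|.$$

Call $(v_0,x)$ *exceptional* if the left side exceeds $40\lambda\sqrt J$ for some $j$. By Kolmogorov's maximal inequality, this has probability at most $49/36^2<1/24$.

Weight the pairs $(v_0,x)$ by $b_{v_0}(x)\,dx$. For some choice of signs, the exceptional pairs have weight at most $P\lambda L^3/24$. For any node $v$, the function $\Phi_v''$ is constant on each third of $I_v$, and each third carries at least $1/6$ of the area of $v$. So the area of a bad node is at most six times the exceptional weight of its leaves. Distinct visited bad nodes have disjoint sets of leaves, and the claim follows. □

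**Lemma 2.** *The probabilities in Algorithm 1 are at most one. On the integers, $U\ge U^\circ+\Phi_v$ when $v$ is entered, and $U\ge U^\circ+\Phi_v+b_v$ when it is left. The algorithm is a machine with at most $4(A+Jm)$ states and length at most $8^JA^2$.*

*Proof.* We argue by induction along the execution. Rounding never decreases $U$, by Jensen's inequality.

At a terminal node, put $T_i=U^\circ+\Phi_v+(i/h)b_v$. Lemma 1 gives $\Delta T_i\ge\frac12$ on $\{0,\dots,3L\}$. Also $0\le T_i-T_{i-1}\le\frac14$. Suppose $U\ge T_{i-1}$. Then $\varphi\le b_v/h$, so $\varphi$ vanishes outside the interior of $I_v$. Where $\varphi(x)>0$,

$$U(x)+\varphi(x)=T_i(x)\le\frac{T_{i-1}(x-1)+T_{i-1}(x+1)}2\le U(x)+\frac{\Delta U(x)}2.$$

So the probability is valid. Under fair input, the step sends mass $\varphi(x)/(3L+1)$ from $x$ to each neighbor. This replaces $U$ by $U+\varphi=\max\{U,T_i\}$ and completes the induction.

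During a visit to $v$, the register moves only within $I_v$. When a non-root node is left, positions in $I_v$ are rounded to the parent's grid. That grid contains the endpoints of $I_v$, since $m\ge2$. Hence $u$ belongs to the stated codebook whenever an input coin is read. The codebook has at most $3A+1+J(3m+1)\le4(A+Jm)$ elements.

There are $P8^J$ leaves, and each reads at most $\lceil3\lambda A^2\rceil\le4\lambda A^2$ coins. Since $4P\lambda<1$, the length bound follows. □

Let $\Lambda$ be the number of input coins that are actually added to $u$.

**Lemma 3.** $\mathbb E_0\Lambda\ge L^2/448$.

*Proof.* Under fair input, $u$ is a martingale in $[0,3L]$. The sum $\Sigma$ of its expected squared increments is therefore at most $9L^2/4$. Write

$$\Sigma=\mathbb E_0\Lambda+\Sigma_{\rm bad}+\Sigma_{\rm round},$$

separating input coins, internal coins and rounding.

Raising $U$ by $\varphi$ raises the variance by $2\sum_x\varphi(x)/(3L+1)$. Lemmas 1 and 2 thus give

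$$\Sigma\ge q:=\frac{2P\lambda L^3}{3L+1}\ge\frac{L^2}{224},\qquad \Sigma_{\rm bad}\le\frac q4.$$

The rounding on leaving a node $v$ at level $j<J$ has conditional variance at most

$$\frac{a_j^2}{m^2}\mathbf 1_{I_v}(u)\le\frac1{\lambda m^2}\sum_{i=-2}^2b_v(u-ia_j), \tag{3}$$

because the integer translates of $B$ sum to one.

Fix $j$ and $i$. List in order the visited nodes at level $j$ together with the terminal nodes above level $j$, as $v_1,v_2,\dots$. Their bumps sum to $Pb_{\rm root}$. By Lemma 1, the tails

$$\Psi_k=\sum_{l\ge k}b_{v_l}=Pb_{\rm root}-\Phi_{v_k}$$

have $1$-Lipschitz derivatives. Let $z_k$ be the value of $u-ia_j$ just before the rounding on leaving $v_k$. The sequence $(z_k)$ is a martingale. Summation by parts and Taylor's formula give

$$\sum_k\mathbb E_0b_{v_k}(z_k)=\mathbb E_0\Psi_1(z_1)+\sum_{k\ge2}\mathbb E_0\big[\Psi_k(z_k)-\Psi_k(z_{k-1})\big]\le\tfrac34P\lambda L^2+\tfrac12\Sigma\le2L^2.$$

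Sum over $i$ and $j$, use (3), and include the initial rounding:

$$\Sigma_{\rm round}\le\frac{L^2}{4m^2}+\frac{10JL^2}{\lambda m^2}\le\frac{1121J^{3/2}L^2}{m^2}\le\frac{L^2}{896}\le\frac q4.$$

Therefore $\mathbb E_0\Lambda\ge q/2$. □

*Proof of Theorem 1.* Under fair input, the conditional expected number of coins still to be added is at most $9L^2/4$ at every time. Expanding the square gives $\mathbb E_0\Lambda^2\le5L^2\,\mathbb E_0\Lambda$. By Lemma 3 and the Paley–Zygmund inequality,

$$\mathbb P_0(\Lambda\ge L^2/896)\ge1/8960.$$

The laws of the trajectory of $u$ under biases $0$ and $\beta$ differ only when an input coin is added. For $|\beta|\le\frac12$, their relative entropy is

$$-\tfrac12\ln(1-\beta^2)\,\mathbb E_0\Lambda\le\tfrac94L^2\beta^2.$$

Pinsker's inequality now gives $\mathbb E_\beta\Lambda\ge cL^2$ for $|\beta|\le c/L$, if $c$ is small enough. The decision to add a coin is independent of that coin, and all other moves are unbiased. Hence $\mathbb E_\beta y=2\beta\,\mathbb E_\beta\Lambda/(3L)$.

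It remains to choose the parameters. For $n$ below an absolute constant, output the first coin. Otherwise $S'=\min\{S,\sqrt n\}\ge2^{15}\log^{7/4}n$. Take

- $A$ to be the largest power of two that is at most $S'/8$;
- $J$ to be the largest integer with $8^JA^2\le n$;
- $m$ to be the least power of two that is at least $2^{10}J^{3/4}$.

Then $2\le J\le\log n$ and $Jm\le A$. By Lemma 2, the machine has at most $S$ states and length at most $n$. Finally, $nS'/128\le L^3\le nS'=D^3$. □

## B Proofs of Theorem 2

**Notations.** Put $N=nS$. A *node* $v$ is a time $k\in\{1,\dots,n\}$ together with a value $z_v$ of $Z_{k-1}$. Let $p_v=\mathbb P(Z_{k-1}=z_v)$. Let $\xi_v$ have the law of $Z_k-Z_{k-1}$ given this event. There are at most $N$ nodes, and $\mathbb E\xi_v=0$.

**Lemma 4** (after [12]). *We have $\sum_vp_v\mathbb E\xi_v^2\le1$ and $\sum_vp_v^2\,\mathbb E|\xi_v|\le\sqrt2$. If random variables $Y_k$ satisfy $\mathbb E[|Y_k|^3\mid Z_{k-1}]\le\gamma$, then*

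$$\sum_k\mathbb E|(Z_k-Z_{k-1})Y_k|\le(\sqrt2\,\gamma N)^{1/3}.$$

*Proof.* The first sum is $\mathbb EZ_n^2$. For the second, take an independent copy $Z'$. Conditionally on any pair $(Z_{k-1},Z'_{k-1})$, the expected increase of $|Z-Z'|$ is nonnegative by Jensen's inequality. When both values equal $z_v$, it is $\mathbb E|\xi_v-\xi_v'|\ge\mathbb E|\xi_v|$. So the second sum is at most $\mathbb E|Z_n-Z'_n|\le\sqrt2$.

By Hölder's inequality, node $v$ contributes at most $(p_v\mathbb E\xi_v^2)^{1/3}(p_v^2\mathbb E|\xi_v|)^{1/3}\gamma^{1/3}$ to the last sum. Apply Hölder's inequality again over the nodes. □

Taking $Y_k=1$ proves $V\le2N^{1/3}$.

**Potentials.** Let $\mu_k$ be the law of $Z_k$, and interpolate linearly to obtain $\mu_t$ for real $t\in[0,n]$. Each $\mu_t$ has at most $2S$ atoms. In this section, $U_t(x)=\int(x-z)_+\,d\mu_t(z)$. For $k-1<t<k$,

$$\partial_tU_t=\sum_{v\text{ at time }k}p_v\varphi_v,\qquad \varphi_v(x)=\mathbb E(x-z_v-\xi_v)_+-(x-z_v)_+\ge0.$$

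Each $\varphi_v$ has compact support. Taylor's formula gives $\int\varphi_vf''=\mathbb Ef(z_v+\xi_v)-f(z_v)$ whenever $f'$ is Lipschitz. Hence the *area measure* $d\mathsf A=\partial_tU_t(x)\,dx\,dt$ has total mass $\frac12\mathbb EZ_n^2\le\frac12$.

For $r>0$, define the density at scale $r$ by

$$\kappa_r(x,t)=\frac{U_t(x+r)-2U_t(x)+U_t(x-r)}{r^2}=\int\frac{(r-|x-z|)_+}{r^2}\,d\mu_t(z).$$

Then $0\le\kappa_r\le1/r$ and $\int\kappa_r\,dx=1$. Suppressing $t$, we have

$$\kappa_{2r}(x)=\tfrac14\kappa_r(x-r)+\tfrac12\kappa_r(x)+\tfrac14\kappa_r(x+r). \tag{4}$$

Since $U_t(x\pm r)$ is nondecreasing in $t$,

$$\kappa_r(x,s)\le\kappa_r(x,t)+\frac{2\,(U_t(x)-U_s(x))}{r^2}\qquad(s\le t). \tag{5}$$

The Jensen gap in (4) is

$$g_r(x)=\sqrt{\kappa_{2r}(x)}-\tfrac14\sqrt{\kappa_r(x-r)}-\tfrac12\sqrt{\kappa_r(x)}-\tfrac14\sqrt{\kappa_r(x+r)}\ge0.$$

Put $H_r=\int\sqrt{\kappa_r}\,d\mathsf A$ and $G_r=\int g_r\,d\mathsf A$. The next lemma shows that the gaps at all scales share one bounded budget.

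**Lemma 5.** *For every $r>0$, we have $H_{2r}\ge H_r+G_r-r^{3/2}/6$ and $\int\kappa_r\,d\mathsf A\le\frac12$. Moreover, $\int_0^1G_r\,\frac{dr}r\le1$.*

*Proof.* The quantity $H_{2r}-H_r-G_r$ is one quarter of the $\mathsf A$-integral of the second difference of $\sqrt{\kappa_r}$ with step $r$. Move this second difference onto $\partial_tU_t$, where it becomes $r^2\partial_t\kappa_r$. The result is a total derivative:

$$H_{2r}-H_r-G_r=\frac{r^2}4\iint\sqrt{\kappa_r}\,\partial_t\kappa_r\,dx\,dt=\frac{r^2}6\Big[\int\kappa_r^{3/2}dx\Big]_{t=0}^{t=n}.$$

Since $0\le\int\kappa_r^{3/2}dx\le r^{-1/2}$, the first claim follows.

For $r\in[\frac12,1]$ we have $H_{2r}\le\frac12$. Telescoping gives $\sum_{j\ge0}G_{2^{-j}r}\le\frac12+\frac16\sum_{j\ge0}2^{-3j/2}<1$. Integrating against $dr/r$ over $[\frac12,1]$ proves the last claim.

Finally, let $\omega$ be the even function with $\omega(0)=0$ and $\omega''(x)=(r-|x|)_+/r^2$. Then $\omega(x)\le|x|/2$. The time derivative of $\iint\omega(z-z')\,d\mu_t\,d\mu_t$ is $2\int\kappa_r\,\partial_tU_t\,dx$. Hence $\int\kappa_r\,d\mathsf A\le\frac14\mathbb E|Z_n-Z_n'|\le\frac12$. □

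**Lemma 6.** *For every $r>0$, we have $V\le3/r+3\sqrt{rNH_r}$.*

*Proof.* Let $q_v=\mathbb E\min\{\xi_v^2,r|\xi_v|\}$. Taking $f''=\mathbf 1_{|x-z_v|\le r/2}$ in Taylor's formula shows that $\int_{|x-z_v|\le r/2}\varphi_v\ge q_v/4$. On this interval, $\kappa_r\ge(k-t)p_v/(2r)$ for $k-1<t<k$. Therefore

$$H_r\ge\frac1{9\sqrt r}\sum_vp_v^{3/2}q_v.$$

Now $V=\sum_vp_v\mathbb E|\xi_v|$. By Lemma 4, nodes with $p_v>r$ contribute at most $\sqrt2/r$. For the others, use $\mathbb E|\xi_v|\le\sqrt{q_v}+q_v/r$. The terms $p_vq_v/r$ sum to at most $1/r$. By Cauchy–Schwarz,

$$\sum_{p_v\le r}p_v\sqrt{q_v}\le\Big(\sum_vp_v^{3/2}q_v\Big)^{1/2}(N\sqrt r)^{1/2}\le3\sqrt{rNH_r}.\qquad□$$

From now on, assume $V\ge\alpha N^{1/3}$, where without loss of generality $\alpha\le1$. For the rest of this section, $c$ and $C$ may depend on $\alpha$. Set

$$a=\frac{\alpha^3}{864},\qquad b=\frac{a^2}4,\qquad r_0=\frac6{\alpha N^{1/3}},\qquad r_1=a^{2/3}.$$

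Lemma 6 gives $H_r\ge2a$ for $r\in[r_0,2r_0]$. Repeated doubling with Lemma 5 gives $H_h\ge2a-h^{3/2}\ge a$ for $h\in[r_0,r_1]$. The sets $\{\kappa_h<b\}$ and $\{\kappa_h>1/b\}$ each contribute at most $\sqrt b/2$ to $H_h$. Consequently,

$$\mathsf A\{b\le\kappa_h\le1/b\}\ge b\qquad(r_0\le h\le r_1). \tag{6}$$

Let $\operatorname{osc}_r(x,t)=\max_\pm|\kappa_r(x\pm r,t)-\kappa_r(x,t)|$. We claim that

$$\kappa_r(x,t)\le1/b\quad\Longrightarrow\quad g_r(x,t)\ge c\min\{1,\operatorname{osc}_r(x,t)^2\}. \tag{7}$$

To see this, let $\delta=\max_\pm|\sqrt{\kappa_r(x\pm r)}-\sqrt{\kappa_r(x)}|$. Under the weights $\frac14,\frac12,\frac14$, the three square roots have variance at least $\delta^2/8$. The gap $g_r$ is their root mean square minus their mean, so $g_r\ge\delta^2/(16(b^{-1/2}+\delta))$. Also $\operatorname{osc}_r\le\delta(2b^{-1/2}+\delta)$. Treating $\delta\le1$ and $\delta>1$ separately gives (7).

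The next lemma bounds the area on which $\mu_t$ looks uniform at scale $h$ but has no atoms near $x\pm h$.

**Lemma 7.** *Let $h\le1$ and $0<\varepsilon\le b/2$. Let $m=2^p\ge1/\varepsilon$ with $p$ an integer, and put $\rho=h/m$. Let $\mathcal E_h$ be the set of $(x,t)$ with*

$$\kappa_h(x,t)\ge b,\qquad\operatorname{osc}_h(x,t)\le\varepsilon,\qquad\kappa_\rho(x-h,t)=\kappa_\rho(x+h,t)=0.$$

*Then*

$$\mathsf A(\mathcal E_h)\le C\varepsilon+C\varepsilon m^2\sum_{j=0}^{p-1}2^{-j/2}G_{2^j\rho}.$$

*Proof.* Call a time $t$ *bare for $z$* if $\kappa_\rho(z,t)=0$ and $\kappa_h(z,t)\ge b/2$. Call $U_t(z)$ its *height*. Divide the height axis into half-open cells of length $\eta=\varepsilon h^2$. Let $\mathcal N(z)$ count the cells that contain the height of a time bare for $z$.

*Step 1: covering.* Fix $x$ and write $u_i(t)=U_t(x+ih)$. If $(x,t)\in\mathcal E_h$, then $t$ is bare for both $x-h$ and $x+h$, and

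$$|u_2-3u_1+3u_0-u_{-1}|=h^2|\kappa_h(x+h)-\kappa_h(x)|\le\eta. \tag{8}$$

All the $u_i$ are nondecreasing. So over these times, the pair of cells containing $u_{-1}$ and $u_1$ takes at most $\mathcal N(x-h)+\mathcal N(x+h)$ values.

Between two such times with the same pair, (8) shows that $u_2+3u_0$ increases by at most $2\eta+3\eta+\eta$. Thus $u_0$ increases by at most $2\eta$. Integrating over $x$ gives

$$\mathsf A(\mathcal E_h)\le4\eta\int\mathcal N(z)\,dz. \tag{9}$$

*Step 2: charging bare times to gaps.* Fix $z$. By taking every second occupied cell, choose at least $\mathcal N(z)/2$ bare times $t_1<t_2<\cdots$ whose heights $y_1<y_2<\cdots$ are at least $\eta$ apart. Discard the index $i=1$ and the indices with $y_i-y_{i-1}>bh^2/8$. For each remaining $i$, inequality (5) gives

$$\kappa_h(z,t)\ge b/4\qquad\text{for }t\in[t_{i-1},t_i]. \tag{10}$$

Set

$$\rho_j=2^j\rho,\qquad\gamma_j=\frac{b\,2^{-j/4}}{100},\qquad e_j=2\sum_{l<j}\gamma_l<\frac b4,\qquad\ell_j=\frac{\gamma_02^j\rho^2}2.$$

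Start from $\tau_0=t_i$, where $\kappa_{\rho_0}(z,\tau_0)=0=e_0$. Suppose $j<p$ and $\kappa_{\rho_j}(z,\tau_j)\le e_j$. Let $\mathcal T_j$ be a time interval ending at $\tau_j$ over which the height rises by exactly $\ell_j$. By (5), $\kappa_{\rho_j}\le e_j+\gamma_j$ throughout $\mathcal T_j$. If some time in $\mathcal T_j$ has $\kappa_{\rho_{j+1}}\le e_{j+1}$, call it $\tau_{j+1}$ and continue.

These intervals exist and lie in $[t_{i-1},t_i]$, because $\sum_{j<p}\ell_j<m\rho^2\le\eta$. By (10), the procedure cannot reach $j=p$. So for some $j<p$ we have $\kappa_{2\rho_j}-\kappa_{\rho_j}\ge\gamma_j$ throughout $\mathcal T_j$. By (4) and (7), $g_{\rho_j}\ge c\gamma_j^2$ there. Since $\gamma_j^2\ell_j\ge c2^{j/2}\rho^2$,

$$\sum_{j<p}2^{-j/2}\int_{t_{i-1}}^{t_i}g_{\rho_j}(z,t)\,\partial_tU_t(z)\,dt\ge c\rho^2.$$

*Step 3: summing.* A bare time requires $\mu_t((z-h,z+h))\ge bh/2$. By Chebyshev's inequality, this forces $|z|\le C/\sqrt h$. Counting the discarded indices as well, we obtain

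$$\mathcal N(z)\le C\,\mathbf 1_{|z|\le C/\sqrt h}+\frac{C(U_n(z)-U_0(z))}{h^2}+\frac C{\rho^2}\sum_{j<p}2^{-j/2}\int_0^ng_{\rho_j}\,\partial_tU_t\,dt.$$

Integrate over $z$ and substitute into (9), using $h\le1$ and $\eta/\rho^2=\varepsilon m^2$. □

*Proof of Theorem 2.* Let $k=\ln(r_1/r_0)=\frac13\ln N-O_\alpha(1)$. We may assume that $k$ is large in terms of $\alpha$, since otherwise a small $c_\alpha$ suffices. Let $\varepsilon,m$ be as in Lemma 7.

Every point of the set in (6) belongs to one of three sets:

1. The set where $\kappa_h\le1/b$ and $\operatorname{osc}_h>\varepsilon$. By (7), its area is at most $CG_h/\varepsilon^2$.
2. The set where $\mu_t$ has an atom within $h/m$ of $x-h$ or $x+h$.
3. The set $\mathcal E_h$.

For fixed $(x,t)$, each atom puts $(x,t)$ in the second set for a range of $h$ whose $dh/h$-measure is at most $\ln\frac{m+1}{m-1}\le3/m$. There are at most $2S$ atoms, and the total area is at most $\frac12$.

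Integrate (6) against $dh/h$ over $[r_0,r_1]$. Lemmas 5 and 7 give

$$bk\le\frac C{\varepsilon^2}+\frac{3S}m+C\varepsilon k+C\varepsilon m^2.$$

Choose $\varepsilon=\sqrt{8C/(bk)}$, and let $m$ be the largest power of two with $C\varepsilon m^2\le bk/4$. Then $m\ge ck^{3/4}$. For large $k$ we have $\varepsilon\le b/2$, $m\ge1/\varepsilon$ and $C\varepsilon\le b/8$. Therefore $3S/m\ge bk/2$, which gives $S\ge ck^{7/4}$. □

## C Proofs of Theorem 3 and Corollary 1

Let $\mathcal I(S,n)$ be the supremum of the Fisher information about $\theta$ in the final state of an $S$-state machine that reads $n$ samples from $\mathcal N(\theta,1)$. By translation, it does not depend on $\theta$.

**Lemma 8.** *We have $\mathcal I(S,n)\le\min\{n,2(nS)^{2/3}\}$. For every $\alpha>0$ there is $c_\alpha>0$ such that $\mathcal I(S,n)\ge\alpha(nS)^{2/3}$ implies $S\ge c_\alpha\log^{7/4}(nS)$.*

*Proof.* Put $s_t=X_t-\theta$. The score of the final state is $\mathbb E[\sum_ts_t\mid M_n]$, so its variance $I$ is at most $n$. If $I>0$, let $f$ be this score divided by $\sqrt I$. By the Markov property, $Z_t=\mathbb E[f\mid M_t]$ is the Doob martingale of $f$. It satisfies the hypotheses of Theorem 2, and

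$$\sqrt I=\sum_t\mathbb E[fs_t]=\sum_t\mathbb E[(Z_t-Z_{t-1})s_t].$$

Lemma 4 with $\mathbb E|s_t|^3=2\sqrt{2/\pi}$ gives $I\le2(nS)^{2/3}$. Splitting $s_t$ at a level $\tau$ gives

$$\sqrt I\le\tau V+\big(\sqrt2\,nS\,\mathbb E[|s_1|^3\mathbf 1_{|s_1|>\tau}]\big)^{1/3}.$$

Take a machine with $I\ge\frac\alpha2(nS)^{2/3}$. For $\tau$ large in terms of $\alpha$, the last term is at most $\sqrt I/2$. Then $V\ge\sqrt I/(2\tau)$, and Theorem 2 applies. □

*Proof of Theorem 3(a) and (c).* We use the following case of the van Trees inequality [15]. Suppose a finite-valued observation has smooth positive probabilities and Fisher information at most $\mathcal J$ on $[-\sigma,\sigma]$. Under the prior density $\sigma^{-1}\cos^2(\pi\theta/2\sigma)$, every estimator has mean squared error at least $1/(\mathcal J+\pi^2/\sigma^2)$.

Give the coordinates of $\theta$ this prior independently, and condition on all of the protocol's randomness. The probability of each transcript is smooth in $\theta$, and it is either always positive or always zero.

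Given earlier rounds, the registers of the current round are independent, and register $i$ depends on $\theta$ only through $\theta_i$. The score for $\theta_i$ is therefore a sum of $KR$ martingale differences. Each has conditional variance at most $\mathcal I(2^W,E)/\sigma^2$. Apply the inequality to each $\theta_i$ with the other coordinates fixed:

$$\mathcal R\ge\frac{d\sigma^2}{2\,(KR\,\mathcal I(2^W,E)+\pi^2)}. \tag{11}$$

Part (a) follows from $\mathcal I\le2E_{\rm eff}$ and $2+\pi^2<12$.

Part (c) is immediate if $E$ is bounded in terms of $\Gamma$, or if $2^W\ge\sqrt E$. In the remaining case, $E_{\rm eff}=(2^WE)^{2/3}\ge4\pi^2\Gamma$. Then (11) gives $\mathcal I\ge E_{\rm eff}/(4\Gamma)$, and Lemma 8 applies. □

*Proof of Theorem 3(b).* Consider one coordinate of Algorithm 2, with $\sigma=1$ and $M=KR$. At stage $i$, the interval has length $\ell_i=(3/2)^i\ell_0$, where

$$\tfrac23\le\ell_0D\sqrt M\le1,\qquad D^2=E_{\rm eff}.$$

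Since $T=O(\log(KRE))$, the hypothesis on $R$ gives $R\ge2T$. So stage $i$ collects at least $M/(4T)+M2^{-i}/4$ outputs.

Suppose $\theta$ lies in the current interval. The coins then have bias at most $c/D$ in absolute value, so Theorem 1 applies. The stage can discard $\theta$ only if $|\theta-w|\ge\ell_i/6$. In that case, the mean of $y$ has the sign of $\theta-w$ and absolute value at least $c'\min\{1,D\ell_i\}$. By Hoeffding's inequality, the stage fails with probability at most

$$\exp\big(-c''\min\{M/T,(9/8)^i\}\big).$$

If the first failure occurs at stage $i$, the final error is at most $\ell_i$. Hence

$$\mathbb E(\hat w-\theta)^2\le\ell_0^2+\ell_0^2\sum_{i\ge1}(9/4)^ie^{-c''(9/8)^i}+8e^{-c''M/T}.$$

The series converges. The hypothesis on $R$ makes $M/T^2$ as large a constant as needed, so the last term is $O(\ell_0^2)$. The error is thus $O(1/(KRE_{\rm eff}))$. Sum over coordinates and restore $\sigma$. □

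*Proof of Corollary 1.* Suppose a program solves the coin problem. Its acceptance probability has derivative at least $1/(6\beta)$ at some $\beta'\in[-\beta,\beta]$. Under bias $\beta'$, let $Z_t$ be the centered conditional acceptance probability given $M_t$. The derivative equals $\sum_t\mathbb E[(Z_t-Z_{t-1})s_t]$, where $s_t=X_t/(1+\beta'X_t)$ satisfies $|s_t|\le2$. Hence $V\ge1/(12\beta)$.

The first part of Theorem 2 gives $nS\ge(24\beta)^{-3}$. If $nS\le\Gamma\beta^{-3}$, the second part applies with $\alpha=1/(12\Gamma^{1/3})$ and gives the width bound.

For the construction, put $S_1=\lfloor S/(k+1)\rfloor$, where $k$ is a constant chosen below. Let $n_1$ be the largest integer with $(S_1n_1)^{1/3}\le c/\beta$. Since $S_1\le1/\beta$, the quantity $D$ of Theorem 1 satisfies $c'\le D\beta\le c$, with $c'$ independent of $k$.

Round the output of that machine to $\pm1$ without bias. This gives the correct sign with an absolute constant advantage. Repeat $k$ times, keep a tally, and take the majority, with $k$ large enough that the error is at most $1/6$. The resulting machine has at most $S$ states and size $O(\beta^{-3})$. Some fixing of its random seeds makes the two error probabilities sum to at most $1/3$, which gives a deterministic program. □

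## D Limitations

The federated upper bound is proved only for objective (1). It does not charge the client for the step index, the read-only broadcast or the precomputed transition rules.

The lower bound needs the registers to be updated separately. It does not cover clients that pool memory across coordinates, or block exponents that adapt to the data within a round.

Below the threshold, we prove that the cube-root rate fails by an unbounded factor, but we do not identify the rate that replaces it. The constants are large, so the results describe scaling and do not compare particular bit widths such as 6 and 8.
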